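# Computing Manifold Harmonics in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manifold harmonic transform can be applied only after the Laplace–Beltrami eigenfunctions have been computed, and writing down $m$ of them at $n$ points already takes $nm$ operations. We show that on surfaces this cost can be avoided by computing the eigenfunctions directly in factored form. Let $\omega\le3$ be any number above the exponent of matrix multiplication. For a Hermitian matrix whose graph is an $n$-vertex mesh of fixed genus, a randomized algorithm computes the eigenpairs in a given interval, to backward error $\varepsilon$, in an expected $\widetilde O(n^{\omega/2}+m\,n^{(\omega-1)/2})$ bit operations. Here $m$ counts the eigenvalues within $\varepsilon$ of the interval. A complete eigendecomposition therefore costs $\widetilde O(n^{1.686})$, with no assumption on spectral gaps or mesh quality. On a smooth compact surface, the first $m$ Laplace–Beltrami eigenpairs can be computed to any fixed inverse polynomial accuracy in $O(m^{(\omega+1)/2+\eta})$ bit operations for every $\eta>0$. The improvement over quadratic time uses fast matrix multiplication.

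## 1. Introduction

The Fast Fourier Transform is cheap to set up as well as to apply, because its basis is known in closed form. On a general compact manifold $\mathcal M$, that basis is replaced by the orthonormal solutions of
$$
\Delta_{\mathcal M}\varphi_k=\lambda_k\varphi_k,\qquad 0\le\lambda_1\le\lambda_2\le\cdots, \tag{1.1}
$$
with Dirichlet or Neumann conditions if there is a boundary. The corresponding *manifold harmonic transform* (MHT) [24] is
$$
f(x_j)=\sum_{k=1}^m c_k\,\varphi_k(x_j),\qquad j=1,\dots,n, \tag{1.2}
$$
or $\mathsf f=\mathsf\Phi\mathsf c$. Now the basis has to be computed, usually from a sparse Hermitian matrix $\mathsf A$ on a mesh.

Beckman, Potter, and O'Neil [5] compress $\mathsf\Phi$ with a butterfly factorization. They prove that it can then be applied in $O(n+m^{5/3})$ operations on the flat torus, and they observe a cost near $n+m^{3/2}$ on other surfaces. Their method first generates all $nm$ entries of $\mathsf\Phi$. They identify the eigenfunction computation as the bottleneck, pose its reduction as an open direction, and suggest subdividing the eigenproblem into local ones. In their scaling experiments $m$ is proportional to $n$, so this step is at least quadratic.

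Existing eigensolvers meet the same barrier. Krylov and contour integral methods form each eigenvector explicitly. Dense diagonalization takes matrix multiplication time [3, 22, 23]. On star-shaped planar domains, the methods of [25, 4] find the modes in a unit band at frequency $k$ in $O(k^3)$ operations, which amounts to $O(m^2)$ for the first $m$ modes. Polynomial matrix methods [17] compute determinants quickly over exact fields, but a characteristic polynomial can have on the order of $n^2$ bits.

The closest earlier work is on divide and conquer and on substructuring. Divide and conquer [9], accelerated by the fast multipole method [14, 15], returns the eigenvectors of a tridiagonal matrix in factored form in nearly linear time. Its extension to off-diagonal rank $r$ takes $r^2n$ operations up to logarithms [26, 21], since each coupling is removed one rank at a time. A surface mesh has $r\approx\sqrt n$, so this is again quadratic. The secular equation for a whole rank $r$ update is studied in [2]. Automated multilevel substructuring [7] gains speed by discarding local modes, and [6, 16] improve its accuracy by expanding local resolvents. We know of no earlier subquadratic bound for the complete spectrum of a general planar mesh.

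In this work, we prove such a bound. Costs are expected numbers of bit operations, and the eigenvectors are returned in factored form.

- **Surface meshes (Theorem 6.1).** Let $\mathsf A$ be Hermitian of order $n$, with $\|\mathsf A\|\le1$ and with its graph embedded in a surface of fixed genus. Suppose $m$ eigenvalues lie within $\varepsilon$ of an interval. Then the eigenpairs in that interval can be computed to backward error $\varepsilon$ in time $\widetilde O(n^{\omega/2}+m\,n^{(\omega-1)/2})$. In particular, up to $\sqrt n$ eigenpairs anywhere in the spectrum cost no more than one nested dissection factorization [18], up to logarithms.
- **Smooth manifolds (Theorem 6.2).** On a fixed smooth compact $d$-manifold with smooth or empty boundary, the first $m$ eigenpairs of (1.1) can be computed to any fixed inverse polynomial accuracy in time $O(m^{\omega-(\omega-1)/d+\eta})$, for every $\eta>0$.

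The resulting exponents, apart from $\eta$, are as follows.

| $\omega$ | Complete spectrum of a surface mesh, or first $m$ harmonics of a surface | First $m$ harmonics of a 3-manifold |
|---|---|---|
| 3 (classical) | 2 | 2.334 |
| 2.808 (Strassen) | 1.904 | 2.206 |
| 2.372 [1] | 1.686 | 1.915 |
| 2.251 (from the preprint [20]) | 1.626 | 1.834 |

In the last row, the exponent for solving the whole eigenproblem on a surface is below the exponent $5/3$ obtained in [5] for one application of the transform.

The main step removes a rank $r$ coupling all at once. We divide the spectrum into slices, each near at most $r$ local eigenvalues, and compress the remaining local modes by a multipole expansion with matrix-valued charges. Each slice becomes a dense eigenproblem of order $\widetilde O(r)$, and clustered eigenvalues need no special treatment. The same compression gives a form of multilevel substructuring whose cost is polylogarithmic in the tolerance. We begin with separator trees and the compression, then solve the rank $r$ problem, analyze the multilevel algorithm, and apply it to meshes and manifolds.

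**Notation.** We write $\mathsf A(S,T)$ for a submatrix, $\|\cdot\|$ for the spectral norm, and $\Pi_J$ for the spectral projector of $\mathsf A$ onto an interval $J$. The interval has length $|J|$, its concentric dilate by $c$ is $cJ$, and $J_t$ is the set of points within distance $t$ of it. An *isometry* is a matrix with orthonormal columns. To compute an isometry *to accuracy $\delta$* is to compute a matrix within $\delta$ of it.

Time means bit operations, and input numbers can be read to $b$ bits in time polynomial in $b$. The symbol $\widetilde O$ hides powers of the logarithms of the matrix dimensions and the inverse tolerance. We fix $\omega\le3$ strictly above the exponent of matrix multiplication. Products of shapes $(N\times k)(k\times k)$ and $(k\times N)(N\times k)$ then take time $\widetilde O((N+k)k^{\omega-1})$ at the accuracies we need [10]. Randomness affects only the running time, which is stated in expectation.

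## 2. Separator trees

The graph of a Hermitian matrix $\mathsf A$ joins $i\ne j$ when $\mathsf A(i,j)\neq0$. We organize it as in nested dissection.

**Definition 2.1.** A *separator tree* for $\mathsf A$ is a rooted tree with at most two children per node, together with a partition of the indices into possibly empty sets $S_v$, one for each node. We require that $\mathsf A(S_u,S_v)=0$ unless one of $u,v$ lies in the subtree of the other.

Let $V_v$ be the union of the sets $S_u$ in the subtree of $v$, and delete nodes for which it is empty. Let $\partial_v$ be the set of indices outside $V_v$ that are adjacent to $V_v$. Put
$$
r_v=1+|S_v|+|\partial_v|,\qquad r=\max_v r_v .
$$
For every child $c$ of $v$ we have
$$
\partial_c\subset S_v\cup\partial_v. \tag{2.1}
$$

A matrix of order $n$ and bandwidth $w\le n$, where $w\ge1$, is block tridiagonal with blocks of order at most $w$. A balanced search tree on these blocks is a separator tree with $O(n/w)$ nodes and $r=O(w)$.

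For meshes we use the weighted separator theorem [19, 13]. Given a graph with $k$ vertices embedded in a surface of fixed genus, and nonnegative vertex weights, it finds in $O(k)$ steps a set of $O(\sqrt k)$ vertices whose removal leaves two mutually nonadjacent sets, each with at most $2/3$ of the weight. The following consequence is standard (compare [12]).

**Lemma 2.2.** *For a graph with $n$ vertices embedded in a surface of fixed genus, one can compute in time $\widetilde O(n)$ a separator tree of height $O(\log n)$ with $r=O(\sqrt n)$ and $\sum_v r_v^2=O(n\log n)$.*

*Proof.* Give every vertex a loop, so that there are $O(n)$ edges and no isolated vertices. A *piece* is a nonempty set of edges. A vertex that meets a piece is *interior* if all its edges belong to the piece, and is a *boundary vertex* otherwise.

Consider a piece with $k$ edges and $b$ boundary vertices. Insert a midpoint in each edge and apply the separator theorem. Assign each edge to the side containing its midpoint, or to the first side if its midpoint is removed. This gives at most two child pieces, which share $O(\sqrt k)$ vertices. Start from the whole graph, and stop when $k$ is below a large constant.

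At even depths put unit weights on the midpoints. Each child then has at most $3k/4$ edges, so the height is $O(\log n)$. At odd depths put unit weights on the boundary vertices.

The boundary sizes of the children satisfy $b_i\le b_i'+O(\sqrt k)$, where $b_1'+b_2'\le b$, and where $b_i'\le 2b/3$ at odd depths. Hence
$$
b_1^2+b_2^2\le
\begin{cases}
1.1\,b^2+O(k)&\text{at even depths},\\
0.74\,b^2+O(k)&\text{at odd depths}.
\end{cases}
$$
The pieces at one depth are disjoint, and $1.1\cdot0.74<1$. The sum of $b^2$ over each depth is therefore $O(n)$.

Let $S_v$ consist of the interior vertices of the piece $v$ that are not interior to a child. Interior vertices of sibling pieces are nonadjacent, so this is a separator tree. Since $|S_v|=O(\sqrt k)$ and $|\partial_v|\le b$, the sum of $r_v^2$ over each depth is $O(n)$. ∎

## 3. Compressing distant modes

We need two dense computations.

**Lemma 3.1.** *Let $0<\delta<1/2$.*

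*(i) Given a Hermitian matrix $\mathsf B$ of order $k$ with $\|\mathsf B\|\le9k$, one can compute in time $\widetilde O(k^\omega)$ a real diagonal $\mathsf\Theta$ and, to accuracy $\delta$, a unitary $\mathsf U$ with $\|\mathsf U^*\mathsf B\mathsf U-\mathsf\Theta\|\le\delta$.*

*(ii) Given $\mathsf M\in\mathbb C^{N\times k}$ with $N\ge k$ and $\|\mathsf M\|^2\le9k$, one can compute in time $\widetilde O(Nk^{\omega-1})$, to accuracy $\delta$, an isometry $\mathsf Q$ with at most $k$ columns and $\|(\mathsf I-\mathsf Q\mathsf Q^*)\mathsf M\|\le\delta$.*

*Proof.* The Hermitian diagonalization algorithm of [22], which builds on [3], uses $k^\omega\operatorname{polylog}(k/\delta')$ bit operations. With probability at least $1/2$ it returns $\widetilde{\mathsf U}$ and a real diagonal $\mathsf\Theta$ such that
$$
\|\widetilde{\mathsf U}^*\widetilde{\mathsf U}-\mathsf I\|\le\delta',\qquad
\|\mathsf B-\widetilde{\mathsf U}\mathsf\Theta\widetilde{\mathsf U}^*\|\le\delta'\|\mathsf B\| .
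$$
Take $\delta'=(\delta/k)^C$. We check both errors in the Frobenius norm and repeat on failure. The polar factor of $\widetilde{\mathsf U}$ gives (i).

For (ii), apply (i) to $\mathsf M^*\mathsf M$ with tolerance $(\delta/k)^C$. Write $\mathsf U=[\mathsf U_1\ \mathsf U_2]$, where $\mathsf U_1$ corresponds to the part $\mathsf\Theta_1$ of $\mathsf\Theta$ with entries at least $\delta^2/2$. Then $\|\mathsf M\mathsf U_2\|\le\delta$. The matrix $\mathsf M\mathsf U_1\mathsf\Theta_1^{-1/2}$ is within $\delta/2$ of its polar factor, which we take as $\mathsf Q$. ∎

Call a coordinate of a diagonalized block a *mode*, and its diagonal entry the *value* of the mode. Suppose a group of modes has values in an interval $K$ and is coupled to only $s$ other coordinates. Seen from a point $\theta$ far from $K$, the group can be replaced by $\widetilde O(s)$ combinations of its members.

**Lemma 3.2.** *Let $0<\delta<1/2$ and $p=\lceil\log_2(12/\delta)\rceil$. Let $\mathsf D$ be diagonal of order $N$, with entries in an interval $K$ of length at least $\delta$. Let $\mathsf Z\in\mathbb C^{N\times s}$ satisfy $\|\mathsf Z\|\le3$. There is an isometry $\mathsf Q$ with at most $ps$ columns such that*
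$$
\|(\mathsf I-\mathsf Q\mathsf Q^*)(\mathsf D-\theta)^{-1}\mathsf Z\|\le\frac{\delta}{|K|}
\qquad\text{whenever }\operatorname{dist}(\theta,K)\ge\frac{|K|}2. \tag{3.1}
$$
*If $N\le ps$ we take $\mathsf Q=\mathsf I$. If $s=0$ we take $\mathsf Q$ to have no columns. Otherwise $\mathsf Q$ can be computed to accuracy $\delta$, along with $\mathsf Q^*\mathsf D\mathsf Q$ and $\mathsf Q^*\mathsf Z$, in time $\widetilde O(Ns^{\omega-1})$.*

*Proof.* Let $c$ be the center of $K$ and put $\mathsf T=2(\mathsf D-c)/|K|$, so that $\|\mathsf T\|\le1$. Since $|\theta-c|\ge|K|$,
$$
(\mathsf D-\theta)^{-1}\mathsf Z=-\frac1{\theta-c}\sum_{j\ge0}t^j\,\mathsf T^j\mathsf Z,
\qquad t=\frac{|K|}{2(\theta-c)},\quad |t|\le\tfrac12 .
$$
Apply Lemma 3.1(ii), with tolerance $\delta/4$, to $[\mathsf Z\ \ \mathsf T\mathsf Z\ \cdots\ \mathsf T^{p-1}\mathsf Z]$. The left side of (3.1) is then at most $(\delta/2+6\cdot2^{-p})/|K|\le\delta/|K|$. ∎

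The next lemma shows that this replacement neither loses eigenvectors nor creates spurious ones.

**Lemma 3.3.** *Let $\mathsf B$ be Hermitian of order $N$ with $\|\mathsf B\|\le3$, and let $\delta\le\tau\le1$. Suppose some coordinates are divided into groups, each associated with an interval $K$ of length at least $\tau$. Suppose that the block row of each group consists of a diagonal block $\mathsf D_K$ with entries in $K$ and a block $\mathsf Z_K$ whose columns belong to no group.*

*Let $\mathsf Q$ be the direct sum of isometries $\mathsf Q_K$ satisfying (3.1) and the identity on the ungrouped coordinates. If $|\theta|\le8$ and $\operatorname{dist}(\theta,K)\ge|K|/2$ for every group, then for all vectors $x$ and $\hat x$,*
$$
\|(\mathsf I-\mathsf Q\mathsf Q^*)x\|\le C\tau^{-2}\big(\|(\mathsf B-\theta)x\|+N\delta\|x\|\big), \tag{3.2}
$$
$$
\|(\mathsf B-\theta)\mathsf Q\hat x\|\le C\tau^{-2}\big(\|(\mathsf Q^*\mathsf B\mathsf Q-\theta)\hat x\|+N\delta\|\hat x\|\big). \tag{3.3}
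$$

*Proof.* Let $y$ denote the ungrouped part of the vector under consideration, and pad $\mathsf Z_K$ with zero columns so that it acts on $y$. Both $\mathsf D_K$ and $\mathsf Q_K^*\mathsf D_K\mathsf Q_K$ have spectrum in $K$. Their resolvents at $\theta$ therefore have norm at most $2/\tau$.

With $\rho=(\mathsf B-\theta)x$, we have
$$
x_K=(\mathsf D_K-\theta)^{-1}\rho_K-(\mathsf D_K-\theta)^{-1}\mathsf Z_Ky .
$$
By (3.1), $x_K$ is within $(2\|\rho_K\|+\delta\|y\|)/\tau$ of the range of $\mathsf Q_K$. Summing squares over the groups gives (3.2).

For (3.3), put $\rho=(\mathsf B-\theta)\mathsf Q\hat x$ and $\hat\rho=\mathsf Q^*\rho$. These agree on the ungrouped coordinates. By (3.1) we can write $(\mathsf D_K-\theta)^{-1}\mathsf Z_Ky=\mathsf Q_Ka+g$ with $\|g\|\le\delta\|y\|/\tau$. Then
$$
\rho_K=(\mathsf D_K-\theta)\big(\mathsf Q_K(\hat x_K+a)+g\big).
$$
Multiplying by $\mathsf Q_K^*$ shows that $\|\hat x_K+a\|\le(2/\tau)(\|\hat\rho_K\|+11\|g\|)$. Substituting this back and summing squares gives (3.3). ∎

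## 4. The block arrowhead eigenproblem

Joining two diagonalized subdomains along their separator produces a block arrowhead matrix
$$
\mathsf B=\begin{bmatrix}\mathsf D&\mathsf Z\\ \mathsf Z^*&\mathsf E\end{bmatrix},
\qquad \mathsf D\text{ real diagonal}. \tag{4.1}
$$
We call the coordinates of $\mathsf E$ the *border*. Adding $r$ border coordinates one at a time costs $\widetilde O(Nr^2)$ for a matrix of order $N$. We now treat them together.

**Proposition 4.1.** *Let $\mathsf B$ in (4.1) be Hermitian of order $N$, with $\|\mathsf B\|\le2$ and at most $r$ border coordinates, where $r\ge1$. Let $0<\varepsilon<1/2$. In time $\widetilde O((N+r)r^{\omega-1})$ one can compute a real diagonal $\mathsf\Theta$ and a factored matrix $\widetilde{\mathsf U}$ such that, for some unitary $\mathsf U$,*
$$
\|\widetilde{\mathsf U}-\mathsf U\|\le\varepsilon,\qquad \|\mathsf U^*\mathsf B\mathsf U-\mathsf\Theta\|\le\varepsilon .
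$$
*The factors occupy $\widetilde O((N+r)r)$ bits. Both $\widetilde{\mathsf U}$ and its adjoint can be applied to one vector in time $\widetilde O((N+r)r)$, and to $r$ vectors in time $\widetilde O((N+r)r^{\omega-1})$.*

*Proof.* Choose a power of two $\tau$ between $\varepsilon/(8N)$ and $\varepsilon/(4N)$, and add $i\tau$ to the $i$th smallest entry of $\mathsf D$. This changes $\mathsf B$ by at most $\varepsilon/4$ and separates the entries of $\mathsf D$ by at least $\tau$. We work with the perturbed matrix.

All dense computations use tolerance $\delta=(\varepsilon/N)^{C_0}$, with $C_0$ chosen at the end. Call a quantity *negligible* if it is at most $(N/\varepsilon)^C\delta$ for a constant $C$ independent of $C_0$.

*Slices.* Subdivide $[-4,4)$ into half-open dyadic intervals. A *slice* is a maximal dyadic interval $I$ such that $3I$ contains at most $r$ entries of $\mathsf D$. The slices partition $[-4,4)$.

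If a slice has a parent, the triple of that parent contains more than $r$ entries. It follows that $|I|\ge\tau/6$. Each entry lies in at most three triples of a given length, so there are at most $3N/r$ such parents of each length. Hence there are $\widetilde O(1+N/r)$ slices, and we find them by a top-down search in the sorted entries.

*Reduced problems.* The set $[-4,4)\setminus3I$ is a disjoint union of $O(\log(1/\tau))$ dyadic intervals $K$ with
$$
\operatorname{dist}(K,I)\ge|K|\ge|I| .
$$
To obtain them, let $I'$ run over $I$ and its ancestors below the root. The triple of the parent of $I'$ exceeds $3I'$ by three intervals of length $|I'|$, and we take those inside $[-4,4)$. Every $\theta\in2I$ then satisfies $\operatorname{dist}(\theta,K)\ge|K|/2$.

For each nonempty dyadic group of modes, with interval $K$ of length at least $\tau/6$, apply Lemma 3.2 to the corresponding rows of $\mathsf D$ and $\mathsf Z$. This is done once for each $K$, and the result is shared by all slices. Each mode lies in $O(\log(1/\tau))$ groups, so the total time is $\widetilde O(Nr^{\omega-1})$.

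For a slice $I$, let $\mathsf Q_I$ be the direct sum of the isometries $\mathsf Q_K$ for its distant intervals and the identity on the border and on the modes with values in $3I$. The matrix
$$
\mathsf B_I=\mathsf Q_I^*\mathsf B\mathsf Q_I
$$
has order $\widetilde O(r)$ and is assembled from the stored blocks. We diagonalize it by Lemma 3.1(i). Over all slices this takes time $\widetilde O((N+r)r^{\omega-1})$.

Each computed value $\theta$ comes with a column $y$ of a unitary matrix, and we set $u=\mathsf Q_Iy$. If $\theta\in2I$, then $\|(\mathsf B-\theta)u\|$ is negligible by (3.3).

*Selecting the eigenpairs.* Consider a common endpoint of two slices. The two slices have at most $2N$ computed values in total. We can therefore move the endpoint by at most $\tau/24$ so that it is at least $\gamma=\tau/(72N)$ from all of them. The adjusted slices still partition $[-4,4)$, and the adjusted version of $I$ lies in $2I$. From each slice, retain the pairs $(\theta,u)$ whose values lie in its adjusted interval.

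Retained vectors from one slice are orthonormal. Retained values $\theta,\theta'$ from different slices differ by at least $2\gamma$, and
$$
|\theta-\theta'|\,|u^*u'|\le\|(\mathsf B-\theta)u\|+\|(\mathsf B-\theta')u'\| .
$$
Thus the Gram matrix of all retained vectors differs negligibly from the identity.

Conversely, let $x$ be a unit eigenvector of $\mathsf B$ whose eigenvalue $\lambda$ lies in the adjusted version of $I$. By (3.2), $x-\mathsf Q_I\mathsf Q_I^*x$ is negligible, and hence so is $(\mathsf B_I-\lambda)\mathsf Q_I^*x$. Every discarded value of this slice is at least $\gamma$ from $\lambda$. Therefore $x$ is within a negligible distance of the span of the retained vectors.

This holds for an orthonormal basis of eigenvectors, so for large $C_0$ exactly $N$ vectors are retained. Let $\mathsf U$ be the polar factor of the matrix that they form, and let $\widetilde{\mathsf U}$ be the stored approximation to that matrix. Increasing $C_0$ if necessary gives the stated errors.

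*Application.* To apply $\widetilde{\mathsf U}$, first multiply the coefficients of each slice by its retained eigenvectors of $\mathsf B_I$. Add the resulting blocks into one accumulator for each interval $K$, and add the ungrouped entries directly to the output. Then multiply each accumulator by $\mathsf Q_K$ and add the result to the output. The adjoint reverses these steps.

There are $\widetilde O(1+N/r)$ slice matrices, each with both dimensions $\widetilde O(r)$. The nontrivial matrices $\mathsf Q_K$ have $\widetilde O(r)$ columns each and $\widetilde O(N)$ rows in total. This gives the storage and both application bounds. ∎

## 5. The multilevel eigensolver

We now pass upward through a separator tree of height $L$. Each node $v$ hands its parent a diagonal matrix $\mathsf D_v$ of modes and a matrix $\mathsf Z_v$ coupling them to $\partial_v$. For a target interval $J\subset[-1,1]$, put
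$$
\tau=\frac{\varepsilon}{2L+4},\qquad \delta=\Big(\frac\varepsilon n\Big)^{C_1(L+1)},
$$
where $C_1$ is a large constant.

> **Algorithm 1: Multilevel eigensolver**
>
> For $\ell=L,\dots,0$, and for each node $v$ at depth $\ell$:
>
> 1. Form the matrix (4.1) on the modes of the children of $v$, with border $S_v$. Let $\mathsf W_v$ be the block coupling its rows to $\partial_v$.
> 2. Diagonalize it by Proposition 4.1 with $r=r_v$ and tolerance $\delta$, obtaining $\mathsf\Theta_v$ and $\widetilde{\mathsf U}_v$. Compute $\widetilde{\mathsf U}_v^*\mathsf W_v$.
> 3. Leave the modes with values in $J_{(\ell+2)\tau}$ unchanged. On each side of $J$, group the other modes according to which interval $(2^i\tau,2^{i+1}\tau]$, $i\ge0$, contains their distance from $J_{(\ell+1)\tau}$.
> 4. Compress each group by Lemma 3.2, using its rows of $\widetilde{\mathsf U}_v^*\mathsf W_v$. If $\mathsf Q_K\ne\mathsf I$, use Lemma 3.1(i) to change basis in its range so that the compressed block is diagonal to accuracy $\delta$.
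> 5. Store the resulting values in $\mathsf D_v$ and the resulting couplings in $\mathsf Z_v$.
>
> Return $\mathsf\Theta=\mathsf D_{\rm root}$ and the product $\mathsf\Phi$ of the stored changes of basis.

By (2.1), the block formed in step 1 is coupled to the rest of the matrix only through $\mathsf W_v$. At the root $\partial_v$ is empty, so step 4 simply deletes the modes outside $J_{2\tau}$.

**Theorem 5.1.** *Let $\mathsf A$ be Hermitian of order $n$ with $\|\mathsf A\|\le1$, given with a separator tree of height $O(\log n)$. Let $J\subset[-1,1]$ be an interval, let $0<\varepsilon<1/2$, and let $m$ be the number of eigenvalues in $J_\varepsilon$. Algorithm 1 returns a real diagonal $\mathsf\Theta$ and a factored matrix $\mathsf\Phi$ with at most $m$ columns such that*
$$
\|\mathsf\Phi^*\mathsf\Phi-\mathsf I\|\le\varepsilon,\qquad
\|\mathsf A\mathsf\Phi-\mathsf\Phi\mathsf\Theta\|\le\varepsilon,\qquad
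\|(\mathsf I-\mathsf\Phi\mathsf\Phi^*)\Pi_J\|\le\varepsilon. \tag{5.1}
$$
*If $J$ contains the $k$ smallest eigenvalues, the $k$ smallest entries of $\mathsf\Theta$ approximate them in order to within $\varepsilon$. The running time is*
$$
\widetilde O\Big(m\,r^{\omega-1}+\sum_v r_v^\omega\Big).
$$
*The storage, and the time to apply $\mathsf\Phi$ or $\mathsf\Phi^*$ to a vector, are $\widetilde O(mr+\sum_v r_v^2)$.*

*Proof. Accuracy.* Treat all nodes at one depth together, in a diagonalization stage followed by a compression stage. There are $s=2L+2$ stages. Let $\mathsf A_0=\mathsf A$, and let $\mathsf A_i$ be the Hermitian matrix formed after stage $i$ from the stored blocks and the untouched entries of $\mathsf A$. Let $\mathsf Q_i$ be the exact block diagonal isometry underlying stage $i$.

A stage involves at most $n$ nodes or groups, so
$$
\|\mathsf Q_i^*\mathsf A_{i-1}\mathsf Q_i-\mathsf A_i\|\le Cn\delta. \tag{5.2}
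$$
In particular $\|\mathsf A_i\|\le2$. Put $\kappa=C\tau^{-2}$. Then
$$
\|(\mathsf I-\mathsf Q_i\mathsf Q_i^*)x\|\le\kappa\big(\|(\mathsf A_{i-1}-\theta)x\|+n\delta\|x\|\big), \tag{5.3}
$$
$$
\|(\mathsf A_{i-1}-\theta)\mathsf Q_i\hat x\|\le\kappa\big(\|(\mathsf A_i-\theta)\hat x\|+n\delta\|\hat x\|\big). \tag{5.4}
$$
For a diagonalization stage these hold for every $\theta$, because $\mathsf Q_i$ is unitary. For the compression stage at depth $\ell$ they hold for $\theta\in J_{(\ell+1)\tau}$, by Lemma 3.3 and (5.2). Choose $C_1$ so that
$$
\zeta:=(C\kappa)^{s+1}n\delta\le(\varepsilon/n)^{10}.
$$
Since $L=O(\log n)$, the number $\log(1/\delta)$ is polylogarithmic in $n/\varepsilon$. Write $\mathsf\Phi_0=\mathsf Q_1\cdots\mathsf Q_s$.

Let $x_0$ be a unit eigenvector of $\mathsf A$ with eigenvalue $\theta\in J$. Put $x_i=\mathsf Q_i^*x_{i-1}$ and $\rho_i=\|(\mathsf A_i-\theta)x_i\|$. By (5.2) and (5.3),
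$$
\|x_{i-1}-\mathsf Q_ix_i\|\le\kappa(\rho_{i-1}+n\delta),\qquad
\rho_i\le C\kappa(\rho_{i-1}+n\delta).
$$
As $\rho_0=0$, the vector $x_0$ is within $\zeta$ of the range of $\mathsf\Phi_0$.

Conversely, each output mode is a coordinate eigenvector of the diagonal matrix $\mathsf A_{s-1}$, with value $\theta\in J_{2\tau}$. Inequality (5.4) holds at this $\theta$ for stages $1,\dots,s-1$. Iterating it shows that the corresponding column of $\mathsf\Phi_0$ has residual at most $\zeta$.

Passing from columns to operator norms costs a factor $\sqrt n$, and $\|\mathsf\Phi-\mathsf\Phi_0\|\le Csn\delta$. This proves (5.1). The statement about ordered eigenvalues follows from the min–max principle. Indeed, $\mathsf\Theta$ is within $Csn\delta$ of the compression $\mathsf\Phi_0^*\mathsf A\mathsf\Phi_0$, and the range of $\mathsf\Phi_0$ contains the first $k$ eigenvectors up to error $\zeta$.

*The number of modes.* Let $m_v$ be the number of eigenvalues of $\mathsf A(V_v,V_v)$ in $J_\varepsilon$. We claim that step 3 leaves at most $m_v$ modes unchanged at $v$.

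If $v$ has depth $\ell$, those modes have values in $J_{(\ell+2)\tau}\subset J_{\varepsilon/2}$. Every compression below $v$ is valid at these values. Moreover, (3.1) remains true when columns of $\mathsf Z$ are removed. Thus (5.4) also applies to the principal submatrices belonging to the subtree of $v$.

The unchanged modes therefore give orthonormal vectors with residual at most $\zeta$ for $\mathsf A(V_v,V_v)$. Each is within $2\zeta/\varepsilon$ of the spectral subspace for $J_\varepsilon$. The projection onto that subspace is injective on their span, which proves the claim. At the root, it shows that $\mathsf\Phi$ has at most $m$ columns.

There are $O(\log(1/\tau))$ groups at each node. Hence $\mathsf D_v$ has order at most $m_v+\widetilde O(|\partial_v|)$. Deleting $S_v$ from $\mathsf A(V_v,V_v)$ leaves the direct sum of the children's matrices, so Cauchy interlacing gives
$$
\sum_{c\text{ child of }v}m_c\le m_v+|S_v|. \tag{5.5}
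$$
By (2.1) and (5.5), the matrix in step 1 has order at most $m_v+\widetilde O(r_v)$.

*Cost.* By Proposition 4.1 and Lemmas 3.1 and 3.2, node $v$ costs $\widetilde O((m_v+r_v)r_v^\alpha)$. Here $\alpha=\omega-1$ for construction, and $\alpha=1$ for storage and application.

Let $R_v$ be the maximum of $r_u$ over the subtree of $v$. Multiplying (5.5) by $R_v^\alpha$ and inducting on the depth gives
$$
\sum_{\operatorname{depth}(v)=\ell}m_vR_v^\alpha\le m\,r^\alpha+\sum_uR_u^{\alpha+1}.
$$
Each node lies in at most $L+1$ subtrees, so $\sum_uR_u^{\alpha+1}\le(L+1)\sum_vr_v^{\alpha+1}$. Summing over the $L+1$ depths completes the proof. ∎

The trees for banded matrices in Section 2 give the following special case.

**Corollary 5.2.** *A Hermitian matrix of order $n$, bandwidth $w\ge1$, and norm at most one has a complete factored eigendecomposition satisfying (5.1) that can be computed in time $\widetilde O(nw^{\omega-1})$. It can be stored and applied at cost $\widetilde O(nw)$.*

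## 6. Applications

### 6.1. Surface meshes

**Theorem 6.1.** *Let $\mathsf A$ be Hermitian of order $n$ with $\|\mathsf A\|\le1$, and suppose its graph is given with an embedding in a surface of fixed genus. Let $J,\varepsilon,m$ be as in Theorem 5.1. Then $\mathsf\Theta$ and a factored $\mathsf\Phi$ satisfying the accuracy conclusions of that theorem can be computed in time*
$$
\widetilde O\big(n^{\omega/2}+m\,n^{(\omega-1)/2}\big).
$$
*The storage, and the time to apply $\mathsf\Phi$ or $\mathsf\Phi^*$, are $\widetilde O(n+m\sqrt n)$. In particular, a complete eigendecomposition takes time $\widetilde O(n^{(\omega+1)/2})$.*

*Proof.* Combine Theorem 5.1 with Lemma 2.2, using
$$
\sum_vr_v^\omega\le r^{\omega-2}\sum_vr_v^2=\widetilde O(n^{\omega/2}).
$$
For the complete decomposition take $J=[-1,1]$. ∎

The theorem covers weighted graph Laplacians of meshes and the symmetrized cotangent Laplacian with lumped mass used in [24]. Rescaling a matrix to norm one affects only the logarithmic factors. With $\omega=2.372$, the running time is polynomially smaller than $nm$ once $m\ge n^{0.19}$.

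### 6.2. Laplace–Beltrami eigenfunctions

Let $\mathcal M$ be a fixed compact connected $C^\infty$ Riemannian manifold of dimension $d\ge2$, with smooth or empty boundary. Impose Dirichlet or Neumann conditions. We assume that $\mathcal M$ is given by a smooth triangulation, on whose simplices the metric can be evaluated to $b$ bits in time polynomial in $b$. Points are specified in barycentric coordinates.

**Theorem 6.2.** *Fix $\eta>0$ and $P>0$. For every $m\ge2$, one can compute numbers $\tilde\lambda_1,\dots,\tilde\lambda_m$ and a factored representation of piecewise polynomials $\tilde\varphi_1,\dots,\tilde\varphi_m$ in time*
$$
O\big(m^{\omega-(\omega-1)/d+\eta}\big)
$$
*with the following property. There are orthonormal functions $u_1,\dots,u_m$ in the domain of $\Delta_{\mathcal M}$ such that, for all $k\le m$,*
$$
|\tilde\lambda_k-\lambda_k|\le m^{-P},\qquad
\|\Delta_{\mathcal M}u_k-\tilde\lambda_ku_k\|_{L^2}\le m^{-P},\qquad
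\|\tilde\varphi_k-u_k\|_{L^\infty}\le m^{-P}.
$$
*The transform (1.2) with the functions $\tilde\varphi_k$, and its adjoint, can then be applied at any $n$ points in time $\widetilde O(n+m^{2-1/d+\eta})$. The constants depend on $\mathcal M$, $\omega$, $\eta$, and $P$.*

*Proof.* We may assume $\eta\le1$. By Weyl's law, choose $\Lambda=Cm^{1/d}$ with $1+\lambda_m\le\Lambda^2/2$. Let $\Pi$ be the spectral projector of $\Delta_{\mathcal M}$ onto $[0,\Lambda^2]$, which has rank $O(m)$. Put $\zeta=m^{-P'}$, where $P'$ is chosen at the end.

*Discretization.* Subdivide the triangulation uniformly [11] with mesh width $h=1/\lceil\Lambda^{1+\eta/4}\rceil$. Let $W_h\subset L^2(\mathcal M)$ consist of the functions that are polynomials of a fixed degree $q$ on each element. Let $V_h\subset W_h$ be the subspace of continuous functions, vanishing on the boundary in the Dirichlet case.

A unit eigenfunction in the range of $\Pi$ has $C^{q+1}$ norm $O(\Lambda^{q+1+d})$, by elliptic regularity and Sobolev embedding. Its Lagrange interpolant therefore has error
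$$
O(h^q\Lambda^{q+1+d})=O(\Lambda^{1+d-\eta q/4})
$$
in $H^1$ and $L^\infty$ [8]. Choose $q$ so large that every unit vector in the range of $\Pi$ has interpolation error $O(\zeta)$.

To avoid a mass matrix, we impose continuity by a penalty. Let $j(u)$ be the sum of the squared differences between the values of $u$ at each Lagrange node, taken over pairs of elements containing that node. In the Dirichlet case, add the squared values at boundary nodes. The null space of $j$ is $V_h$. Choosing one value at each node, and zero at Dirichlet nodes, shows that $j(u)\ge c\|u\|^2$ for $u\perp V_h$.

Let $\mathsf A$ represent the form
$$
\sum_T\int_T|\nabla u|^2+\beta\,j(u),\qquad \beta=h^{-4}\zeta^{-1},
$$
in an orthonormal basis of $W_h$ chosen separately on each element $T$. Its order is $O(h^{-d})$ and its norm is polynomial in $m$. Quadrature of a sufficiently high fixed order gives its entries, and the basis, to any prescribed inverse polynomial accuracy in time $\widetilde O(h^{-d})$.

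Choose a piecewise linear function with distinct values at the vertices of the original triangulation. Order the small elements by its values at their barycenters. Touching elements have values within $O(h)$ of each other. Since the function is nonconstant on each original simplex, an interval of length $O(h)$ contains the values of $O(h^{1-d})$ elements. Thus $\mathsf A$ has bandwidth $O(h^{1-d})$.

Apply Corollary 5.2 to a rescaling of $\mathsf A$, with a sufficiently small inverse polynomial tolerance, and retain the lowest $m$ pairs $(\tilde\lambda_k,\tilde\varphi_k)$. This takes time $\widetilde O(h^{-d-(d-1)(\omega-1)})$, which is within the stated bound. Applying the factors costs $\widetilde O(h^{1-2d})$. Each target point then requires the evaluation of one polynomial.

*Accuracy.* Let $R=(\Delta_{\mathcal M}+1)^{-1}$, and let $R_h$ be its Galerkin approximation in $V_h$. Then $0\le R-R_h\le1$, and
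$$
\langle(R-R_h)f,f\rangle=\min_{v\in V_h}\|Rf-v\|_{H^1}^2 .
$$
Consequently $\|(R-R_h)\Pi\|=O(\zeta)$.

Let $R'$ be $(\mathsf A+1)^{-1}$ on $W_h$, extended by zero. In the decomposition of $W_h$ into $V_h$ and its orthogonal complement, the off-diagonal block of $\mathsf A+1$ has norm $O(h^{-2})$. The block on the complement is at least $c\beta$. Block inversion therefore gives $\|R'-R_h\|=O(h^{-4}/\beta)=O(\zeta)$.

It follows that $R'$ is within $O(\zeta)$ of
$$
R\Pi\ \oplus\ \Pi^\perp R'\Pi^\perp,
\qquad\text{where}\qquad
\Pi^\perp R'\Pi^\perp\le\Lambda^{-2}+O(\zeta).
$$
The largest $m$ eigenvalues of the first summand are $(1+\lambda_k)^{-1}\ge2\Lambda^{-2}$. Weyl's inequality now gives $|\tilde\lambda_k-\lambda_k|=O(\Lambda^4\zeta)$.

The vector $\tilde\varphi_k$ has residual $O(\zeta)$ for $R'$ at $(1+\tilde\lambda_k)^{-1}$. Splitting this residual between the two summands gives
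$$
\|\Pi^\perp\tilde\varphi_k\|=O(\Lambda^2\zeta),\qquad
\|(\Delta_{\mathcal M}-\tilde\lambda_k)\Pi\tilde\varphi_k\|=O(\Lambda^4\zeta).
$$

The functions $\Pi\tilde\varphi_k$ are thus nearly orthonormal. Let $u_k$ be their symmetric orthonormalization. This changes them by $O(m^C\zeta)$ within the range of $\Pi$, on which $\Delta_{\mathcal M}$ has norm at most $\Lambda^2$.

Finally, apply the inverse inequality $\|v\|_{L^\infty}\le Ch^{-d/2}\|v\|_{L^2}$ to the difference between $\tilde\varphi_k$ and the interpolant of $u_k$. This gives $\|\tilde\varphi_k-u_k\|_{L^\infty}=O(m^C\zeta)$. The exponents $C$ in these errors do not depend on $P'$ or $q$, so a large $P'$ proves the theorem. ∎

If $\lambda_k$ is simple and is at distance $\gamma\gg m^{-P}$ from the rest of the spectrum, then $\tilde\varphi_k$ is within $O(m^{-P}(1+\gamma^{-1}))$ in $L^2$ of a unit eigenfunction for $\lambda_k$. Without a gap, the theorem controls the residual and does not single out a basis within a cluster.

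### 6.3. Spectral filters and random fields

Mesh filtering and Gaussian random field sampling both require products $F(\mathsf A)\mathsf b$. Let $|F|\le1$ have Lipschitz constant $\gamma$, and take the complete decomposition from Theorem 6.1. Let $\mathsf U$ be the polar factor of $\mathsf\Phi$. Comparing entries in an eigenbasis of $\mathsf A$ gives
$$
\|F(\mathsf A)\mathsf U-\mathsf UF(\mathsf\Theta)\|_F\le\gamma\,\|\mathsf A\mathsf U-\mathsf U\mathsf\Theta\|_F .
$$
Therefore
$$
\|F(\mathsf A)-\mathsf\Phi F(\mathsf\Theta)\mathsf\Phi^*\|\le C(1+\gamma\sqrt n)\,\varepsilon .
$$
After one subquadratic precomputation, each such filter can be applied in time $\widetilde O(n^{3/2})$ plus $n$ evaluations of $F$. The sharpness of the filter enters only through the logarithm of the required tolerance.

## 7. Discussion

We have shown that the eigenproblem underlying the manifold harmonic transform can be solved in subquadratic time on every mesh of fixed genus and on every smooth compact surface. The algorithm produces a fast transform directly, without forming the dense matrix of eigenfunctions. Its analysis includes rounding errors and makes no assumption on multiplicities or gaps.

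The results are asymptotic, and we have not implemented the algorithm or optimized its logarithmic factors. With classical matrix multiplication, Theorem 6.1 gives time $\widetilde O(n^{3/2}+nm)$ and storage $\widetilde O(n+m\sqrt n)$, so the gain over $nm$ in time depends on a subcubic multiplication routine. The proofs also require a Hermitian discretization and do not cover nonsymmetric collocation schemes.

For a complete decomposition of a surface mesh, the factors have size $\widetilde O(n^{3/2})$. Our construction time would approach this size if the exponent of matrix multiplication were two. Whether the same time can be reached by other means remains open.
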